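\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Hh}{\mathsf{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

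\begin{document}
\title{A Sharp Impedance-Error Margin for Local Stability of the Feedback-based Safe Gradient Flow\\ on Linearized Radial Feeders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how accurately line impedances must be known for the feedback-based safe gradient flow, a real-time optimal power flow controller, to settle. We consider the linearized model of a radial feeder with separable, strongly convex costs. The inverters control only reactive power, only active power, or both on lines with a known common $R/X$ ratio. We show that a regular equilibrium with $k\geq2$ binding voltage limits is locally exponentially stable if every line is known with relative error below $\sin(\pi/k)$. This holds for barrier gains below an explicit bound, and for all gains if the curvatures of the free setpoints are equal. The margin depends on the feeder only through $k$, and it is sharp. For $k\geq3$ and any larger error, there is a feeder on which voltage violations never die out, for all gains and almost all initial conditions, also under the exact AC equations. For equal curvatures, we find the exact region of the closed-loop poles and the sharp margin $\tan(\pi/2k)$ of a standard discrete-time variant. For unequal curvatures, the margin valid for all gains is found within a factor of two. Examples show that no feeder-independent margin exists with a loop, with joint control on lines of unequal $R/X$ ratio, or on loaded AC feeders.
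\end{abstract}

\section{Introduction}

This work concerns the real-time control of distributed energy resources (DERs) in distribution systems whose line data are inaccurate. Feedback-based optimal power flow (OPF) methods replace load data by voltage measurements~\cite{dallanese,bernstein}. They still need the sensitivities of the voltages to the setpoints, and these are usually computed once from the impedances on record.

The feedback-based safe gradient flow (SGF) of Colot, Chen, Corn\'elusse, Cort\'es and Dall'Anese~\cite{colot}, which builds on~\cite{allibhoy}, enforces hard voltage limits through a quadratic program (QP). For an inexact Jacobian, \cite{colot} proves convergence to a neighborhood of an optimizer and invariance of an enlarged feasible set. It also remarks that the impedances may be available only as estimates. These guarantees do not tell whether the setpoints come to rest. The distinction matters, because every equilibrium of the controller satisfies the voltage limits exactly, however wrong the Jacobian is. We therefore ask how wrong the impedances can be before an equilibrium loses stability.

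\emph{Prior work}. Robustness of feedback optimization to model errors has been observed in experiments~\cite{ortmann20}. The discrete-time QP controller of~\cite{haberle}, a close relative of the SGF, has been deployed in a real grid~\cite{ortmann23}, and its tuning under perturbed sensitivities was studied by simulation in~\cite{zettl}. Barrier-based feedback optimization was extended to dynamic plants in~\cite{delimpaltadakis}. The closest guarantees of convergence to a point under model errors are~\cite{colombino}, which gives matrix inequalities to be tested on each instance, and~\cite{zhang}, which assumes a norm bound on the error. Both conditions are sufficient only, and both works place the voltage limits in the cost. With hard limits, the controller inverts its model on the binding constraints, and inverse-based control of ill-conditioned plants is known to be fragile~\cite{skogestad}. We are not aware of an earlier margin for this controller that is sharp, or that is independent of conditioning.

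\emph{Contributions}. Let $k$ be the number of binding voltage limits and $\eps$ a bound on the relative error of each line. The stability guarantees are local, and concern regular equilibria of linearized radial feeders with separable, strongly convex costs. The DERs control one type of power, or both types under a known common $R/X$ ratio.

\noindent\emph{(c1)} For $k\geq2$, we prove exponential stability when $\eps<\sin(\pi/k)$ and the barrier gain is below an explicit bound. If the curvatures of the free setpoints are equal, every gain is allowed, and the poles affected by the errors range over a dense subset of two explicit discs.

\noindent\emph{(c2)} For $k\geq3$ and $\sin(\pi/k)<\eps<1$, we construct a feeder on which no tuning works: almost every trajectory keeps violating the limits. Hence arbitrarily small impedance errors can cause persistent violations on long feeders.

\noindent\emph{(c3)} For unequal curvatures, we determine the margin valid for all gains within a factor of two. For equal curvatures, we find the sharp margin of the sampled controller; it is $\tan(\pi/2k)$ for the scheme of~\cite{haberle}.

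\noindent\emph{(c4)} We show by examples with $k=2$ that the restrictions on topology, $R/X$ ratios and linearization cannot be dropped.

Two tools are classical. The sign pattern of the minors of tree matrices follows from the all-minors matrix-tree theorem~\cite{chaiken}; we include a direct proof. The angle $\pi/k$ comes from the theory of zeros of convex combinations of polynomials~\cite{marden,fell}. What we add is that the closed-loop characteristic polynomial is such a combination, that feeders realize the extremal ones, the treatment of unequal curvatures, and the nonlinear consequences.

\section{Problem formulation}
\label{sec:formulation}

\emph{Notation}. We write $\jj$ for the imaginary unit, $\one$ for the all-ones vector and $(\cdot)^\Hh$ for the conjugate transpose. For a real matrix $A$ of full row rank, $A^+:=A^\top(AA^\top)^{-1}$. Norms are Euclidean or spectral. Sectors of the complex plane have their vertex at the origin.

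\subsection{Distribution system model}

Consider a radial network without shunt elements. Node $0$ is the substation, whose voltage is taken as the unit. Let $\mathcal{P}_i$ be the set of lines on the path from $0$ to node $i$. For real or complex line weights $\bw=(w_e)$, define
\begin{equation}
X_{in}(\bw):=\sum_{e\in\mathcal{P}_i\cap\mathcal{P}_n}w_e .
\end{equation}
With resistances $\boldsymbol r$ and reactances $\bx$, the linearization of the AC voltage magnitudes at zero net injection is~\cite{bolognani}
\begin{equation}
\label{eq:lin}
\boldsymbol\nu=\one+X(\boldsymbol r)\,\boldsymbol p_{\rm net}+X(\bx)\,\boldsymbol q_{\rm net}.
\end{equation}

DER $g\in\{1,\dots,G\}$ is connected at node $m(g)$ and has a setpoint $\bu_g$ in $\R$ or $\R^2$. As in~\cite{colot}, several DERs may share a node. The loads are fixed, and $H(\bu)$ is the vector of voltage magnitudes at a set $\cM$ of monitored nodes. The map $H$ comes from~\eqref{eq:lin} or from the AC equations, and is continuously differentiable with Jacobian $J_H$. Given known real vectors $\boldsymbol c_g$, define the matrix $J(\bw)$ by
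\begin{equation}
(J(\bw)\bu)_i=\sum_{g}X_{i,m(g)}(\bw)\,\boldsymbol c_g^\top\bu_g,\qquad i\in\cM .
\end{equation}

\subsection{OPF pursuit with inaccurate line data}

The OPF problem is to minimize $C(\bu)$ subject to $\underline V\one\leq H(\bu)\leq\bar V\one$ and $\bu\in\cU:=\{\bu:\ell(\bu)\leq0\}$, where $\underline V<\bar V$. Given a constant estimate $\hat J$ of $J_H$ and gains $\beta,\eta>0$, the controller of~\cite{colot} is
\begin{align}
\dot\bu&=\eta F_\beta(\bu),\label{eq:sgf}\\
F_\beta(\bu)&:=\arg\min_{\bth}\ \tfrac12\|\bth+\nabla C(\bu)\|^2\label{eq:qp}\\
&\quad\text{s.t. }\ \beta(\underline V\one-H(\bu))\leq\hat J\bth\leq\beta(\bar V\one-H(\bu)),\nonumber\\
&\qquad\ \ \ J_\ell(\bu)\bth\leq-\beta\ell(\bu).\nonumber
\end{align}
Here $H(\bu)$ is measured, and we neglect measurement errors. We call $\beta$ the barrier gain.

\begin{assumption}[\textit{Costs and device limits}]
\label{as:cost}
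$C(\bu)=\sum_gC_g(\bu_g)$, where each $C_g$ is twice continuously differentiable with positive definite Hessian. Each component of $\ell$ is convex, twice continuously differentiable, and depends on one DER only. \hfill$\Box$
\end{assumption}

Let $\bu^*$ be a feasible point of the OPF problem. Let $\cS\subseteq\cM$ be the set of nodes at a voltage limit, and $L$ the Jacobian of the active components of $\ell$. The equilibria of~\eqref{eq:sgf} are the feasible points for which
\begin{equation}
\label{eq:kkt}
\nabla C(\bu^*)+\hat J_\cS^\top\bla+L^\top\bxi=0
\end{equation}
for some $\bxi\geq0$ and some $\bla$ that is nonnegative at upper limits and nonpositive at lower limits. They do not depend on the gains. They are the hard-constrained analogues of the online approximate solutions of~\cite{colombino}.

\begin{assumption}[\textit{Regular equilibrium}]
\label{as:reg}
The point $\bu^*$ is an equilibrium with $k:=|\cS|\geq1$. The rows of $\hat J_\cS$ and $L$ are linearly independent, and all multipliers in~\eqref{eq:kkt} are nonzero. \hfill$\Box$
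\end{assumption}

\begin{assumption}[\textit{Line-wise errors}]
\label{as:line}
$\hat J=J(\hat\bx)$ and $J_H(\bu^*)=J(\bx)$, where $\hat x_e>0$, $x_e=\rho_e\hat x_e$, and $|\rho_e-1|\leq\eps$ for all lines $e$, for some $\eps\in(0,1)$. \hfill$\Box$
\end{assumption}

\begin{remark}[\textit{Scope of the model}]
{\rm For the model~\eqref{eq:lin} with known topology, the Jacobian has the required form in three cases: reactive power control ($\boldsymbol c_g=1$); active power control ($\boldsymbol c_g=1$, with $\bx$ standing for the resistances); and joint control when $\boldsymbol r=\varkappa\bx$ with $\varkappa$ known ($\boldsymbol c_g=(\varkappa,1)$). The first two allow arbitrary $R/X$ ratios. For the AC model, the same is true when the net injections vanish at $\bu^*$. \hfill$\Box$}
\end{remark}

\begin{problem}
\label{prob}
For each $k$, find the supremum $\eps_k$ of the errors $\eps$ such that every equilibrium satisfying Assumptions~\ref{as:cost}--\ref{as:line} is locally exponentially stable for some choice of the gains. Describe suitable gains, and the behavior of the voltages beyond $\eps_k$. \hfill$\Box$
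\end{problem}

\section{The impedance-error margin}
\label{sec:main}

\subsection{Closed-loop poles}

The matrix $W:=\nabla^2C(\bu^*)+\sum_i\xi_i\nabla^2\ell_i(\bu^*)$, with the sum over active device limits, is positive definite. Both $W$ and $\ker L$ split over the DERs. Hence there is a matrix $N$ whose columns form an orthonormal basis of $\ker L$, each supported on one DER, such that
\[
D:=N^\top WN=\diag(d_t).
\]
We call the $d_t$ the \emph{curvatures} of the free setpoints. For scalar setpoints with interval limits, they are the numbers $C_g''(u_g^*)$ of the unsaturated DERs. Define
\[
\hat A:=\hat J_\cS N,\qquad A:=J_H(\bu^*)_\cS N,\qquad K:=A\hat A^+ .
\]
By Assumption~\ref{as:reg}, $\hat A$ has full row rank $k$. With an exact model, $K=I$.

\begin{lemma}[\textit{Linearization}]
\label{lem:lin}
Under Assumptions~\ref{as:cost}--\ref{as:reg}, $F_\beta$ is continuously differentiable near $\bu^*$. The eigenvalues of its Jacobian at $\bu^*$ are $-\beta$, once for each active device limit, and those of
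\[
E:=-(I-\hat A^+\hat A)D-\beta\hat A^+A .
\]
A number $s$ with $\Re s\geq0$ is an eigenvalue of $E$ if and only if
\begin{equation}
\label{eq:chi}
\chi(s):=\det\big[(s\hat A+\beta A)(sI+D)^{-1}\hat A^\top\big]=0 .
\end{equation}
If $D=dI$, then $E$ has the $k$ eigenvalues of $-\beta K$, and its other eigenvalues equal $-d$. \hfill$\Box$
\end{lemma}

The proof is in Appendix~\ref{ap:lin}. The tree enters through the next lemma. Let $A(\bw):=J(\bw)_\cS N$, and let $A_T(\bw)$ be its submatrix on a set $T$ of $k$ columns.

\begin{lemma}[\textit{Minors without cancellation}]
\label{lem:sign}
Under Assumptions~\ref{as:cost}--\ref{as:line}, there are numbers $c_{T,B}\geq0$, with $B$ ranging over the sets of $k$ lines, such that for all $\bw$
\begin{equation}
\label{eq:minors}
\det A_T(\bw)\,\det\hat A_T=\sum_Bc_{T,B}\prod_{e\in B}\frac{w_e}{\hat x_e}.
\end{equation}
If $\det\hat A_T=0$, then $\det A_T(\bw)=0$ for all $\bw$. \hfill$\Box$
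\end{lemma}

The proof is in Appendix~\ref{ap:sign}. Setting $\bw=\hat\bx$ gives $\sum_Bc_{T,B}=(\det\hat A_T)^2$, so the $c_{T,B}$ are not all zero. Since $A(\bw)$ is linear in $\bw$, the Cauchy--Binet formula yields
\begin{align}
\chi(s)&=\sum_{T,B}c_{T,B}\,\frac{\prod_{e\in B}(s+\beta\rho_e)}{\prod_{t\in T}(s+d_t)},\label{eq:chiexp}\\
\det(zI-K)&=\frac{\sum_{T,B}c_{T,B}\prod_{e\in B}(z-\rho_e)}{\sum_{T,B}c_{T,B}}.\label{eq:Kexp}
\end{align}

Let $\Omega_k(\eps)$ consist of the segment $[1-\eps,1+\eps]$ and of the points at which it subtends an angle of at least $\pi/k$. For $k\geq2$, the inscribed angle theorem shows that $\Omega_k(\eps)$ is the union of the two discs
\begin{equation}
\label{eq:discs}
\big|z-1\mp\jj\eps\cot(\pi/k)\big|\leq\frac{\eps}{\sin(\pi/k)} .
\end{equation}

\begin{theorem}[\textit{Exact pole region}]
\label{thm:region}
Under Assumptions~\ref{as:cost}--\ref{as:line}, all eigenvalues of $K$ lie in $\Omega_k(\eps)$. For $k\geq2$, the eigenvalues that occur on unbranched feeders with reactive power control and $D=I$ are dense in $\Omega_k(\eps)$. \hfill$\triangle$
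\end{theorem}

The proof is in Appendix~\ref{ap:region}. The discs~\eqref{eq:discs} reach the imaginary axis when $\eps=\sin(\pi/k)$. For $k\geq3$ they do so away from the origin, so stability is lost through oscillation.

\subsection{Stability and constraint satisfaction}

We measure the line errors and the spread of the curvatures by two angles in $[0,\pi/2)$:
\[
\alpha:=\arcsin\eps,\qquad\gamma:=\arcsin\frac{d_{\max}-d_{\min}}{d_{\max}+d_{\min}} .
\]

\begin{theorem}[\textit{Local exponential stability}]
\label{thm:stab}
Let Assumptions~\ref{as:cost}--\ref{as:line} hold. Then $\bu^*$ is locally exponentially stable for~\eqref{eq:sgf} under any one of the following conditions:

\noindent(i) $k(\alpha+\gamma)<\pi$;

\noindent(ii) $k(\alpha+4\beta/d_{\min})<\pi$;

\noindent(iii) $2k\alpha+\gamma<\pi$. \hfill$\triangle$
\end{theorem}

The proof is in Appendix~\ref{ap:stab}. Since $\bu^*$ is feasible, the voltage violations of nearby trajectories decay exponentially to zero. Condition~(ii) can be checked without knowing the feeder, because $d_{\min}$ is at least the strong convexity constant of $C$. Condition~(i) always holds for $k=1$, and~(iii) holds for all costs and gains if $\eps\leq\sin(\pi/4k)$.

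The next result shows that the dependence on $k$ is real.

\begin{theorem}[\textit{Persistent violations beyond the margin}]
\label{thm:neg}
(i) Let $k\geq3$ and $\sin(\pi/k)<\eps<1$. There is an unbranched feeder with $2k$ lines, $k$ monitored nodes, reactive power control, a box $\cU$ and $\nabla^2C=I$, for which the following holds with $H$ given either by~\eqref{eq:lin} or by the AC equations. For all $\beta,\eta>0$, system~\eqref{eq:sgf} has a unique solution from each point of $\cU$, which stays in $\cU$. There is exactly one equilibrium in $\cU$, and it satisfies Assumptions~\ref{as:cost}--\ref{as:line}. For almost every $\bu(0)\in\cU$, the solution does not converge and
\begin{equation}
\label{eq:viol}
\limsup_{t\to\infty}\ \max_{i\in\cM}H_i(\bu(t))>\bar V .
\end{equation}

\noindent(ii) Let $\eps\in(0,1)$ and $\gamma\in[0,\pi/2)$ satisfy $k\alpha+\gamma>\pi$. Then some equilibrium satisfying Assumptions~\ref{as:cost}--\ref{as:line} with these values of $k,\eps,\gamma$ is unstable for some $\beta$. \hfill$\triangle$
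\end{theorem}

The feeder is described in Section~\ref{sec:feeder}, and the proof is in Appendix~\ref{ap:neg}. Its feasible set has nonempty interior, so~\eqref{eq:viol} also occurs from safe initial conditions. This agrees with~\cite{colot}, whose bounds allow a residual violation; we give no lower bound on its size. The two theorems answer Problem~\ref{prob}.

\begin{corollary}[\textit{The margin}]
\label{co:margin}
We have $\eps_1=1$ and $\eps_k=\sin(\pi/k)$ for $k\geq2$. Under Assumptions~\ref{as:cost}--\ref{as:line} with $\eps<\eps_k$, the equilibrium is locally exponentially stable for all $\eta>0$ and
\[
0<\beta<\frac{d_{\min}}{4}\Big(\frac\pi k-\arcsin\eps\Big).
\]
If moreover $D=dI$, it is so for all $\beta,\eta>0$, and all poles of~\eqref{eq:sgf} have real part at most $-\eta\min\{d,\ \beta(1-\eps/\eps_k)\}$. \hfill$\triangle$
\end{corollary}

Indeed, $\eps<\eps_k$ is equivalent to $k\alpha<\pi$, and the last claim follows from Lemma~\ref{lem:lin} and Theorem~\ref{thm:region}.

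\begin{remark}[\textit{Stability for all gains}]
\label{rem:gap}
{\rm For $k\geq2$ and a given $\gamma$, the margin valid for \emph{all} gains lies between $\sin\frac{\pi-\gamma}{2k}$ and $\sin\frac{\pi-\gamma}{k}$. The upper value is exact for $\gamma=0$. We have not closed the gap for $\gamma>0$. With quadratic costs and affine device limits, the gap can be avoided by running the SGF in the variables $(\nabla^2C_g)^{1/2}\bu_g$. This keeps the equilibria, changes only the vectors $\boldsymbol c_g$ in Assumption~\ref{as:line}, and gives $D=I$. \hfill$\Box$}
\end{remark}

\begin{remark}[\textit{Comparison with norm bounds}]
{\rm For $D=dI$, the small-gain condition $\|A-\hat A\|<\sigma_{\min}(\hat A)$ also gives stability. Take two lines in series with $\hat\bx=(1,\delta)$, and a free DER and a binding limit at each of the two nodes. Then $\sigma_{\min}(\hat A)\leq\delta/2$, while an error in the first line gives $\|A-\hat A\|=2\eps$. The condition certifies at most $\eps<\delta/4$, whereas Corollary~\ref{co:margin} allows every $\eps<1$. \hfill$\Box$}
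\end{remark}

\subsection{Extensions}

\emph{Sampled implementation}. The experiments of~\cite{colot} use the forward Euler scheme $\bu^+=\bu+\eta\Delta F_\beta(\bu)$. Let $h:=\eta\beta\Delta$. For $h=1$ and affine device limits, this is the controller of~\cite{haberle} with a constant sensitivity matrix.

\begin{corollary}[\textit{Sampled margin}]
\label{co:sampled}
Let Assumptions~\ref{as:cost}--\ref{as:line} hold with $k\geq2$ and $D=dI$, and let $0<h\leq1$ and $\eta\Delta d<2$. Then $\bu^*$ is locally exponentially stable for the Euler scheme if
\begin{equation}
\label{eq:sampled}
\frac{2\eps}{2-h(1-\eps^2)}<\sin\frac\pi k .
\end{equation}
Under the opposite strict inequality, some such equilibrium is unstable. For $h=1$, \eqref{eq:sampled} reads $\eps<\tan(\pi/2k)$. \hfill$\triangle$
\end{corollary}

The proof is in Appendix~\ref{ap:region}. Table~\ref{tab} lists some values.

\begin{table}[h]
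\centering
\caption{Sharp margins, in percent of the recorded impedance}
\label{tab}
\begin{tabular}{l|cccccc}
$k$&2&3&4&6&10&50\\\hline
$\sin(\pi/k)$&100&86.6&70.7&50.0&30.9&6.3\\
$\tan(\pi/2k)$&100&57.7&41.4&26.8&15.8&3.1
\end{tabular}
\end{table}

\emph{Several feeders}. If several feeders leave the substation, $A$ and $\hat A$ are block diagonal. The sufficient conditions can then be applied to each feeder separately, with its own $k$.

\emph{Loaded AC feeders}. Lemma~\ref{lem:lin} does not use Assumption~\ref{as:line}, and $E$ depends on $H$ only through $J_H(\bu^*)$. On a fixed instance, stability therefore persists when $J_H(\bu^*)$ is close enough to $J(\bx)$. Proposition~\ref{prop:zero} shows that the required closeness depends on the feeder.

\section{Test feeders}
\label{sec:examples}

All examples in this section are treated analytically.

\subsection{Worst-case feeder}
\label{sec:feeder}

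Place nodes $0,1,\dots,2k$ in a row, and number the lines from the substation. Write $\rho_\pm:=1\pm\eps$. Odd lines have $\hat x_e=\delta>0$ and $\rho_e=\rho_-$. Even lines have $\hat x_e=1$ and $\rho_e=\rho_+$. The resistances are arbitrary, and $\cM=\{2,4,\dots,2k\}$.

The nodes $1,3,\dots,2k-1,2k$ are called sites $0,1,\dots,k$. Site $l$ hosts $n_l\geq1$ DERs that control reactive power and have curvature $d_{(l)}$. There are no loads, and the substation is at the upper limit, $\underline V<\bar V=1$. For a number $\bar q>0$, let
\[
\cU=[-\bar q,\bar q]^G,\qquad C(\bu)=\tfrac12\bu^\top D\bu-\bar q\,\one^\top\hat J\bu .
\]

Give weight $a$ to the odd lines and $b$ to the even lines, and consider the $k\times(k+1)$ matrix of the entries of $X$ between $\cM$ and the sites. Replace each row but the first by its difference with the previous row. Row $i$ becomes $(0,\dots,0,a,a+b,\dots,a+b)$, with $a$ at site $i-1$. Then replace each row but the last by its difference with the next row. The result is bidiagonal, with diagonal $(a,\dots,a)$ and superdiagonal $(b,\dots,b,a+b)$. Hence the minor that omits site $l$ is
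\begin{equation}
\label{eq:Ml}
M_l(a,b)=\begin{cases}a^lb^{k-l-1}(a+b),&l<k,\\ a^k,&l=k.\end{cases}
\end{equation}
In particular, $\hat J$ has rank $k$. Thus $\bu^*=0$ satisfies Assumptions~\ref{as:cost}--\ref{as:line} with $\cS=\cM$ and $\bla=\bar q\one$, for both~\eqref{eq:lin} and the AC equations.

Put $P_l(a,b):=M_l(\delta a,b)M_l(\delta,1)/n_l$. Grouping the DERs by site and applying the Cauchy--Binet formula gives
\begin{align}
\det(zI-K)&\propto\sum_{l}P_l(z-\rho_-,z-\rho_+),\label{eq:Ktest}\\
\chi(s)&\propto\sum_l(s+d_{(l)})P_l(s+\beta\rho_-,s+\beta\rho_+).\label{eq:chitest}
\end{align}
The omitted factors are a positive constant in~\eqref{eq:Ktest} and $\prod_ln_l/(s+d_{(l)})$ in~\eqref{eq:chitest}. Given any $\kappa_0,\dots,\kappa_k>0$, choose $n_l=\lceil\delta^{2(l-k-1)}/\kappa_l\rceil$. By~\eqref{eq:Ml}, as $\delta\to0$,
\begin{equation}
\label{eq:limit}
\delta^{-2k-2}P_l(a,b)\ \longrightarrow\ \kappa_l\,a^lb^{k-l}
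\end{equation}
coefficient by coefficient. This freedom to prescribe the coefficients is what makes the bounds sharp.

\subsection{Nearly uniform feeder}

The limit~\eqref{eq:limit} uses very unequal lines and many DERs per node. Neither is needed for instability at errors of order $1/k$.

\begin{proposition}[\textit{At most one DER per node}]
\label{prop:uniform}
Fix $c>2\pi$. For all large $k$, the conclusions of Theorem~\ref{thm:neg}(i) hold for the feeder above with $\eps=c/k$, $\delta=\sqrt{1+\eps}$, all $n_l=1$, $D=I$, and $\bar q$ small enough. \hfill$\Box$
\end{proposition}

\subsection{Outside Assumption~\ref{as:line}}

Under Assumption~\ref{as:line}, two binding limits tolerate any error below $100\%$. Without it, they may tolerate none.

\begin{proposition}[\textit{No uniform margin}]
\label{prop:zero}
In each of the following settings, there is an equilibrium satisfying Assumptions~\ref{as:cost}--\ref{as:reg}, with $k=2$ and $D=I$, that is unstable for all $\beta,\eta>0$:

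\noindent(i) a linearized radial feeder with joint control, unequal $R/X$ ratios, and line errors at most any given $\eps\in(0,1)$;

\noindent(ii) a linearized lossless network with one loop, reactive power control, and line errors at most any given $\eps\in(0,1)$;

\noindent(iii) a lossless unbranched AC feeder with reactive power control, $\hat J$ computed from~\eqref{eq:lin} with exact line data, and all voltages at equilibrium within any given $\tau\in(0,0.05]$ of nominal. \hfill$\Box$
\end{proposition}

Both propositions are proved in Appendix~\ref{ap:ex}.

\section{Conclusions}

We have determined the line errors that the feedback-based SGF tolerates near a regular equilibrium of a linearized radial feeder, under Assumptions~\ref{as:cost}--\ref{as:line}. With $k\geq2$ binding limits and a suitable barrier gain, the margin is $\sin(\pi/k)$. Beyond it, there are feeders on which violations persist under every tuning. Open questions include the factor of two in Remark~\ref{rem:gap}, global convergence below the margin, and placements of DERs and meters that give a uniform margin on loaded AC feeders.

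\appendix

\subsection{Proof of Lemma~\ref{lem:lin}}
\label{ap:lin}

Let $\ell_{\rm a}$ collect the components of $\ell$ that are active at $\bu^*$, with Jacobian $L(\bu)$. Consider the linear system in $(\bth,\bla,\bxi)$
\begin{align*}
\bth+\nabla C(\bu)+\hat J_\cS^\top\bla+L(\bu)^\top\bxi&=0,\\
\hat J_\cS\bth+\beta(H_\cS(\bu)-H_\cS(\bu^*))&=0,\\
L(\bu)\bth+\beta\ell_{\rm a}(\bu)&=0 .
\end{align*}
By Assumption~\ref{as:reg}, it has a unique, continuously differentiable solution near $\bu^*$, with $\bth(\bu^*)=0$. Near $\bu^*$, the multipliers keep their signs and the other constraints of~\eqref{eq:qp} stay slack. Hence $\bth(\bu)=F_\beta(\bu)$.

Let $\Theta$ be the Jacobian of $\bth$ at $\bu^*$. The third equation gives $L\Theta=-\beta L$. So $\ker L$ is invariant, $\Theta$ acts as $-\beta$ on the quotient, and $\Theta N=NE$ for some matrix $E$. The first two equations show that the columns of $E+D$ lie in the range of $\hat A^\top$, and that $\hat AE=-\beta A$. These two properties determine $E$ and give the stated formula.

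By the same properties, $Ev=sv$ if and only if $(sI+D)v$ lies in the range of $\hat A^\top$ and $(s\hat A+\beta A)v=0$. This gives~\eqref{eq:chi}. If $D=dI$, then $E\hat A^+=\hat A^+(-\beta K)$, and $E+dI$ maps into the range of $\hat A^+$. The last claim follows.

\subsection{Proof of Lemma~\ref{lem:sign}}
\label{ap:sign}

For lists $P,Q$ of nodes of equal length, let $[P;Q]$ be the corresponding minor of $X(\bw)$. Repetitions and node $0$ are allowed, and the empty minor is $1$. We claim that there is a sign $\sigma$, depending on $P$ and $Q$, such that the polynomial $\sigma[P,R;Q,R]$ has nonnegative coefficients for every list $R$.

We use induction on the number of lines. With no lines, all nonempty minors vanish. In general, a node common to $P$ and $Q$ can be moved into $R$ at the cost of a fixed sign, so assume that $P$ and $Q$ are disjoint. Let $n\neq0$ be a leaf, joined to $n'$ by the line $e$. Let a prime on a list denote the replacement of $n$ by $n'$. This replacement changes no entry of $X$, except that $X_{nn}=X_{n'n'}+w_e$. Let $\sigma$ be the sign of $(P',Q')$ in the tree without $n$.

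If $n$ occurs twice in $(P,R)$ or in $(Q,R)$, the minor is zero. Otherwise, if $n\notin R$, the entry $X_{nn}$ does not occur, and the minor equals $[P',R;Q',R]$. If $n\in R$, then $X_{nn}$ occurs once, on the diagonal, and the minor equals
\[
[P',R';Q',R']+w_e\,[P',R\setminus n;Q',R\setminus n].
\]
By induction, all these terms have sign $\sigma$. This proves the claim.

Each column of $A(\bw)$ is a fixed real multiple of a column of $X(\bw)$ restricted to $\cS$. By the claim with $R$ empty, the nonzero coefficients of $\det A_T(\bw)$ have one sign. Also $X(\bw)=\Pi\diag(\bw)\Pi^\top$, where $\Pi$ is the incidence matrix of the paths $\mathcal P_i$. By Cauchy--Binet, the monomials of $\det A_T(\bw)$ are thus products of $k$ distinct weights. Since $\hat\bx>0$, the value $\det\hat A_T$ has the common sign, and vanishes only if all coefficients do. The lemma follows.

\subsection{Proofs of Theorem~\ref{thm:region} and Corollary~\ref{co:sampled}}
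\label{ap:region}

If $z\notin\Omega_k(\eps)$, the numbers $z-\rho_e$ are nonzero and lie in a sector of opening less than $\pi/k$. The products in~\eqref{eq:Kexp} then lie in a sector of opening less than $\pi$, so $\det(zI-K)\neq0$.

Conversely, let $[\rho_-,\rho_+]$ subtend an angle $\varphi\in(\pi/k,\pi)$ at $z$. Such points are dense in $\Omega_k(\eps)$. The number $\zeta=(z-\rho_-)/(z-\rho_+)$ has argument $\pm\varphi$. Since $\varphi<\pi<k\varphi$, no closed half-plane bounded by a line through $0$ contains all of $1,\zeta,\dots,\zeta^k$. These numbers therefore generate $\mathbb C$ as a convex cone. Writing $-\sum_l\zeta^l$ as a nonnegative combination of them gives $\kappa_l>0$ with $\sum_l\kappa_l\zeta^l=0$. By~\eqref{eq:Ktest}, \eqref{eq:limit} and continuity of roots, the feeders of Section~\ref{sec:feeder} have an eigenvalue of $K$ that tends to $z$ as $\delta\to0$. This proves the theorem.

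For the corollary, note that $K$ does not depend on $d$. By Lemma~\ref{lem:lin}, the eigenvalues of the linearized Euler map are $1-hz$, for the eigenvalues $z$ of $K$, and possibly $1-h$ and $1-\eta\Delta d$. The last two lie in $(-1,1)$. With $\varrho:=\eps/\sin(\pi/k)$, \eqref{eq:discs} gives
\[
\max_{z\in\Omega_k(\eps)}|1-hz|=h\varrho+\sqrt{(1-h)^2+h^2(\varrho^2-\eps^2)} .
\]
The radicand minus $(1-h\varrho)^2$ equals $h\,(2\varrho-2+h(1-\eps^2))$. Under~\eqref{eq:sampled}, this is negative and $h\varrho<1$, so the maximum is below $1$. Under the opposite strict inequality, the maximum exceeds $1$, and density gives an unstable instance.

\subsection{Proof of Theorem~\ref{thm:stab}}
\label{ap:stab}

By Lemma~\ref{lem:lin}, it suffices to show that $\chi(s)\neq0$ for $\Re s\geq0$. Fix such an $s$. We derive two tests.

\emph{First test}. For $0<a<b$, let $\varphi$ be the opening of the smallest sector containing $s+[a,b]$. The arguments of these points have one sign, so $\varphi<\pi/2$ and $\varphi\leq|s|/a$. If $\varphi>0$, the circle through $s$, $-a$ and $-b$ has radius $(b-a)/(2\sin\varphi)$, and its center has real part $-(a+b)/2$. Since $\Re s\geq0$, it follows that
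\begin{equation}
\label{eq:angle}
\varphi\leq\arcsin\frac{b-a}{b+a},
\end{equation}
with equality at $s=\jj\sqrt{ab}$. Apply these bounds to $[\beta(1-\eps),\beta(1+\eps)]$ and to $[d_{\min},d_{\max}]$. If
\begin{equation}
\label{eq:test1}
k\big(\alpha+\min\{\gamma,|s|/d_{\min}\}\big)<\pi,
\end{equation}
then the fractions in~\eqref{eq:chiexp} are nonzero and lie in a sector of opening less than $\pi$. Hence $\chi(s)\neq0$.

\emph{Second test}. Let $\alpha_s:=\arcsin(\eps\beta/|s+\beta|)\leq\alpha$. We show that $\chi(s)\neq0$ if
\begin{equation}
\label{eq:test2}
2k\alpha_s+\gamma<\pi .
\end{equation}
Write $(sI+D)^{-1}=Y\Phi$, with $Y$ positive diagonal and $\Phi$ unitary diagonal, and set
\[
\hat U:=\hat AY^{1/2},\qquad U:=\frac{s\hat A+\beta A}{s+\beta}\,Y^{1/2}.
\]
Put $\omega_{T,B}:=c_{T,B}\prod_{t\in T}Y_{tt}$ and $z_B:=\prod_{e\in B}z_e$, where $z_e:=(s+\beta\rho_e)/(s+\beta)$. Lemma~\ref{lem:sign} and Cauchy--Binet give
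\begin{gather*}
\det(\hat U\hat U^\Hh)=\sum\omega_{T,B},\qquad\det(U\hat U^\Hh)=\sum\omega_{T,B}z_B,\\
\det(UU^\Hh)\leq\sum\omega_{T,B}|z_B|^2 .
\end{gather*}
The last bound uses the Cauchy--Schwarz inequality in~\eqref{eq:minors}, for each $T$ with $\det\hat A_T\neq0$.

Regard complex vectors as real vectors of twice the dimension. Since $|z_e-1|\leq\sin\alpha_s$, multiplying each entry of a vector $v$ by some $z_e$ moves $v$ by at most $\|v\|\sin\alpha_s$. It therefore turns $v$ by at most $\alpha_s$. The vector $(\sqrt{\omega_{T,B}}\,z_B)$ arises from $(\sqrt{\omega_{T,B}})$ by $k$ such steps. The angle between them is thus at most $k\alpha_s<\pi/2$. Hence $\det(U\hat U^\Hh)\neq0$, so $U$ has full row rank, and
\[
|\det(U\hat U^\Hh)|\geq\cos(k\alpha_s)\sqrt{\det(UU^\Hh)\det(\hat U\hat U^\Hh)} .
\]

The matrices $Q:=(UU^\Hh)^{-1/2}U$ and $\hat Q:=(\hat U\hat U^\Hh)^{-1/2}\hat U$ have orthonormal rows. The singular values of $Q\hat Q^\Hh$ are at most $1$, and their product is at least $\cos(k\alpha_s)$. Therefore $\sigma_{\min}(Q\hat Q^\Hh)\geq\cos(k\alpha_s)$.

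By~\eqref{eq:angle}, a unimodular multiple $\tilde\Phi$ of $\Phi$ has its phases in $[-\gamma/2,\gamma/2]$. Then, by~\eqref{eq:test2},
\[
\|\cos(\gamma/2)\tilde\Phi-I\|\leq\sin(\gamma/2)<\cos(k\alpha_s).
\]
So $Q\Phi\hat Q^\Hh$ is nonsingular, and $\chi(s)=(s+\beta)^k\det(U\Phi\hat U^\Hh)\neq0$.

\emph{Conclusion}. Condition~(i) implies~\eqref{eq:test1}, and~(iii) implies~\eqref{eq:test2}. Under~(ii), \eqref{eq:test1} holds for $|s|\leq4\beta$. For $|s|>4\beta$, we have $\alpha_s\leq\arcsin(\eps/4)\leq\alpha/4$. Then $2k\alpha_s<\pi/2$, and~\eqref{eq:test2} holds because $\gamma<\pi/2$.

\subsection{Proof of Theorem~\ref{thm:neg}}
\label{ap:neg}

\emph{Part (i)}. Since $\eps>\sin(\pi/k)$, the set $\Omega_k(\eps)$ meets the open left half-plane. By Appendix~\ref{ap:region}, some feeder of Section~\ref{sec:feeder} with $D=I$ has an eigenvalue of $K$ there. We show that any such feeder has the stated properties once $\bar q$ is small. Write $J:=J(\bx)$.

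\emph{Step 1: well-posedness}. Put $\bu=\bar q\by$. The map $H$ is smooth near $0$, so
\[
\boldsymbol h(\by):=(H(\bar q\by)-\one)/\bar q=J\by+O(\bar q\|\by\|^2),
\]
with no remainder for the model~\eqref{eq:lin}. System~\eqref{eq:sgf} becomes $\dot\by=\eta f(\by)$ with $f(\by)=\beta(\by'-\by)$. Here $\by'$ minimizes $\|\beta(\by'-\by)+\by-\hat J^\top\one\|^2$ subject to
\[
\by'\in[-1,1]^G,\qquad\boldsymbol h(\by)+\hat J(\by'-\by)\leq0 .
\]
We have dropped the lower voltage limits, which are redundant for bounded $\by$ and small $\bar q$. The entries of $\hat J$ are positive, and $|J-\hat J|\leq\eps\hat J$ entrywise. For $\by$ in the box and $\by'=-\one$, we get
\[
\boldsymbol h(\by)+\hat J(\by'-\by)\leq-(1-\eps)\hat J\one+O(\bar q)<0 .
\]
So the QP is feasible in a neighborhood of the box, for small $\bar q$ and all $\beta$.

For a strictly convex QP with fixed Hessian and constraint matrix, the minimizer is a continuous, piecewise affine function of the remaining data on their convex feasibility domain~\cite{bemporad}. Thus $f$ is a Lipschitz function of $(\by,\boldsymbol h(\by))$, and solutions are unique. They stay in the box because $\by'$ lies in it. Points near $-\one/2$ are feasible for the OPF problem.

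\emph{Step 2: only one equilibrium}. First let $\boldsymbol h(\by)=J\by$. Consider an equilibrium with scaled multipliers $\bla\geq0$, and put $\boldsymbol\phi:=\one-\bla$. Then $\by$ is the projection of $\hat J^\top\boldsymbol\phi$ onto the box, so $\by=\Gamma\hat J^\top\boldsymbol\phi$ with $\Gamma$ positive diagonal. Moreover $J\by\leq0$, and $\phi_i=1$ wherever $(J\by)_i<0$. Hence
\[
\phi_i\,(J\Gamma\hat J^\top\boldsymbol\phi)_i\leq0\quad\text{for all }i .
\]
The proof of Lemma~\ref{lem:sign} applies to every subset of the rows. With Cauchy--Binet, it shows that all principal minors of $J\Gamma\hat J^\top$ are positive. For such a matrix, the displayed inequalities force $\boldsymbol\phi=0$~\cite{gale}. So $\by=0$.

For the AC equations we may take $\beta=1$, since equilibria do not depend on $\beta$. Suppose that nonzero equilibria $\by$ exist for a sequence $\bar q\to0$. By Step~1, $f$ converges uniformly on the box to the field of the linear model, so these equilibria tend to $0$. On a neighborhood of $0$ independent of small $\bar q$, the active set of the QP is fixed, and
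\[
f(\by)=-(I-\hat J^+\hat J)\by-\hat J^+\boldsymbol h(\by)=E\by+O(\bar q\|\by\|^2).
\]
By~\eqref{eq:Kexp}, $\det K>0$, so $E$ is nonsingular. This is a contradiction. We now fix a small $\bar q$, and let $\beta,\eta$ be arbitrary.

\emph{Step 3: if~\eqref{eq:viol} fails, then $\bu(t)\to0$}. In this case the $\omega$-limit set of the solution is a compact invariant set of feasible points. At a feasible point, $\bth=0$ is admissible in~\eqref{eq:qp}, which gives $\nabla C^\top F_\beta\leq-\|F_\beta\|^2$.

Each point of the limit set lies on a solution that stays in the limit set for all $t\in\R$. Along this solution, $C$ is bounded and nonincreasing, so $\|F_\beta\|^2$ is integrable. Being uniformly continuous, it tends to zero as $t\to\pm\infty$. By Step~2, this solution tends to $0$ in both time directions. Thus $C$ is constant along it, and it is the equilibrium. The limit set is therefore $\{0\}$.

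\emph{Step 4: almost no solution tends to $0$}. Near $0$ the vector field is smooth. By Lemma~\ref{lem:lin}, the derivative of its time-one map at $0$ has an eigenvalue of modulus greater than one. By the center-stable manifold theorem~\cite[Thm.~III.7]{shub}, the points whose forward orbits stay in a small neighborhood of $0$ lie in an embedded disc of positive codimension, which is a null set. A solution tending to $0$ lies in this disc at some integer time. By Gr\"onwall's inequality, each time-$n$ map has a Lipschitz inverse on its image. So the initial conditions of such solutions form a null set. Finally, a convergent solution must tend to the only equilibrium. With Step~3, this proves~(i).

\emph{Part (ii)}. Choose $d_{\min},d_{\max}$ with the given $\gamma$. In the feeder of Section~\ref{sec:feeder}, let $d_{(0)}=d_{\max}$ and $d_{(l)}=d_{\min}$ for $l\geq1$. Choose $\beta$ with $\beta\sqrt{\rho_-\rho_+}=\sqrt{d_{\min}d_{\max}}=:\omega_0$, and let
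\[
\psi(s):=\frac{s+d_{\min}}{s+d_{\max}}\left(\frac{s+\beta\rho_-}{s+\beta\rho_+}\right)^{k}.
\]
Let $s$ move from $\jj\omega_0$ horizontally to $+\infty$. By the equality case of~\eqref{eq:angle}, the argument of $\psi(s)$ varies continuously from $k\alpha+\gamma>\pi$ to $0$. Hence $\psi(s_0)<0$ for some $s_0$ with $\Re s_0>0$. Take $\kappa_0=-\psi(s_0)$, $\kappa_k=1$, and the other $\kappa_l$ zero. Then $s_0$ is a root of
\[
\sum_l\kappa_l(s+d_{(l)})(s+\beta\rho_-)^l(s+\beta\rho_+)^{k-l}.
\]
A root with positive real part remains when the other $\kappa_l$ are made small and positive. By~\eqref{eq:chitest} and~\eqref{eq:limit}, $\chi$ has such a zero for small $\delta$, and Lemma~\ref{lem:lin} gives instability.

\subsection{Proofs of Propositions~\ref{prop:uniform} and~\ref{prop:zero}}
\label{ap:ex}

For Proposition~\ref{prop:uniform}, put $\zeta:=\delta^2(z-\rho_-)/(z-\rho_+)$. Since $\delta^2=\rho_+$, we have $\zeta-1=\eps(z+\rho_+)/(z-\rho_+)$. So the half-plane $\Re z<0$ is mapped onto the disc $|\zeta-1|<\eps$. The sum in~\eqref{eq:Ktest}, divided by $(z-\rho_+)^k$, equals
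\[
(1+\delta)(1+\zeta/\delta)\sum_{l<k}\zeta^l+\zeta^k .
\]
Substitute $\zeta=1+v/k$ and divide by $4k$. As $k\to\infty$, the result tends to $(e^v-1)/v$ locally uniformly. This function vanishes at $2\pi\jj$, inside the disc $|v|<c$. By Hurwitz's theorem, $K$ has an eigenvalue with negative real part for large $k$. Steps 1--4 of Appendix~\ref{ap:neg} then apply.

For Proposition~\ref{prop:zero}, we use two free scalar setpoints and an invertible $\hat A$. A feasible point $\bu^*$ in the interior of a box $\cU$, with two binding limits, is then a regular equilibrium for $C=\frac12\|\bu-\bu^*-\hat A^\top\bla\|^2$, with suitable $\lambda_i=\pm1$. By Lemma~\ref{lem:lin}, $E=-\beta\hat A^{-1}A$. It suffices to make the determinant or the trace of $\hat A^{-1}A$ negative. In~(i) and~(ii), take no loads, $\bar V=1$ and $\bu^*=0$.

(i) Take two lines in series, monitor both nodes, and put one DER at the end. Then $\det A=r_1x_2-r_2x_1$. Let $r_1=r_2=x_1=1$ be known exactly. Let $\hat x_2=1+\eps/2$ and $x_2=(1-\eps)\hat x_2<1$. Then $\det A<0<\det\hat A$.

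(ii) Join node $0$ to node $1$ of the cycle $1,2,3,4$. Monitor nodes $1,3$, and put DERs at $2,4$. The sensitivity matrix is $\mathcal L^{-1}$, where $\mathcal L$ is the grounded Laplacian with weights $1/x_e$. Jacobi's identity for complementary minors gives, with a fixed sign,
\[
\det A=\pm\big((x_{12}x_{34})^{-1}-(x_{14}x_{23})^{-1}\big)/\det\mathcal L .
\]
Let all reactances be $1$ and known, except for $x_{12}$, which is chosen like $x_2$ in~(i). Again $\det A\,\det\hat A<0$.

(iii) Take nodes $0,\dots,4$ in a row, with reactances $(1,1,\delta,1)$, $\delta\leq1$, and no active power. Monitor nodes $2,4$ with limits $1\pm\tau$, and put DERs at $1,3$. All angles vanish, and the AC equations are $q_i=\nu_i\sum_{n\sim i}(\nu_i-\nu_n)/x_{in}$. Choose the loads so that, at $\bu^*$,
\[
(\nu_0,\dots,\nu_4)=(1,\,1,\,1+\tau,\,1+\tau,\,1-\tau).
\]
Differentiation gives $\partial\nu_i/\partial q_n=Z_{in}/\nu_n$, where
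\[
Z^{-1}=\mathcal L+\diag\Big(-\tau,\frac{\tau}{1+\tau},\frac{2\tau}{1+\tau},\frac{-2\tau}{1-\tau}\Big).
\]
For real $v$, we have $v_i^2\leq X_{ii}(\bx)\,v^\top\mathcal Lv$. Since $\tau X_{11}+\frac{2\tau}{1-\tau}X_{44}<\frac12$, it follows that $Z^{-1}\succeq\mathcal L/2$. So $Z$ is symmetric, positive definite and bounded uniformly in $\delta$. Also $Z_{22}\geq1/(\one^\top Z^{-1}\one)\geq1/2$.

Let $\mu:=(1-\tau)/(1-3\tau)>1$. Rows $1$, $2$ and $4$ of $Z^{-1}Z=I$ give
\begin{gather*}
Z_{12}=Z_{22}/(2-\tau),\qquad Z_{3n}=Z_{2n}+O(\delta),\\
Z_{4n}=\mu Z_{3n}\quad(n\neq4).
\end{gather*}
Therefore
\[
A=Z_{22}\begin{bmatrix}1\\\mu\end{bmatrix}\begin{bmatrix}\frac1{2-\tau}&\frac1{1+\tau}\end{bmatrix}+O(\delta),\qquad
\hat A=\begin{bmatrix}1&2\\1&2+\delta\end{bmatrix},
\]
and
\[
\delta\tr(\hat A^{-1}A)=(\mu-1)Z_{22}\Big(\frac1{1+\tau}-\frac2{2-\tau}\Big)+O(\delta).
\]
This is negative for small $\delta$, which completes the proof.

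\end{document}
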